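\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Superlinear Convergence for\\ Diagonally Perturbed Multisecant BFGS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multisecant quasi-Newton (QN) methods fit a Hessian estimate to several past steps at once. Lee and Sun stabilize multisecant BFGS by symmetrizing the update and adding a summable diagonal perturbation, and they state that the resulting method converges superlinearly.

We give a proof that consists of one trace inequality and one induction. It needs no determinants, no preliminary proof of linear convergence, and no outside convergence theorem. It covers the direct and inverse updates, every positive definite initial matrix and every summable nonnegative perturbation, and it yields the rate $(C/t)^{t/2}$. We require the method's rejection step to keep the stored directions uniformly independent. The original statement does not list this requirement, and we show by example that it is false without such a safeguard.
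\end{abstract}

\section{Introduction}

The problem of interest is
\[
\underset{x\in\R^n}{\mathrm{minimize}}\quad f(x),
\]
where $f$ is smooth and strongly convex near its minimizer $x^*$. Newton's method pays for a Hessian and a linear solve at every iteration. A QN method uses an estimate $B_t$ of the Hessian instead, and moves to
\begin{equation}\label{eq:step}
x_{t+1}=x_t-B_t^{-1}\nabla f(x_t).
\end{equation}
With $s_t=x_{t+1}-x_t$ and $y_t=\nabla f(x_{t+1})-\nabla f(x_t)$, the next estimate is fitted to the \emph{secant condition} $B_{t+1}s_t=y_t$. A \emph{multisecant} method collects several such pairs in matrices $S_t,Y_t$ and aims for $B_{t+1}S_t=Y_t$.

For nonquadratic $f$ the matrix $Y_t^\top S_t$ is rarely symmetric, and then no symmetric estimate meets this condition. Lee and Sun \cite{LS} therefore symmetrize the multisecant BFGS update and add a multiple $\mu_tI$ of the identity. Their main theorem \cite[Th.~4.1 and Th.~A.17]{LS} asserts, in variables for which $\nabla^2f(x^*)=I$, that
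\[
\|B_tS_t-S_t\|_F\,/\,\|S_t\|_F\to0
\]
and that convergence is Q-superlinear. Their argument passes through sixteen auxiliary results. Ours uses two short lemmas.

\subsection{Related works}

The classical local theory is due to Broyden, Dennis and Mor\'e \cite{BDM} and Dennis and Mor\'e \cite{DM}. It first obtains linear convergence from a good initial matrix, and then improves this to superlinear convergence. Byrd and Nocedal \cite{BN} introduced the potential $\tr B-\ln\det B$. Lee and Sun use the first technique in one scaling and the second technique in another.

The multisecant updates go back to Gay and Schnabel \cite{GS} and Schnabel \cite{Sch}. The latter is the closest predecessor of \cite{LS}: it restores symmetry by modifying $Y_t$, and proves local superlinear convergence when the stored steps are well conditioned. Gao and Goldfarb \cite{GG} analyze a block BFGS method that uses exact Hessian actions, and they also filter out nearly dependent steps. That nearly dependent steps can ruin a secant method has long been known \cite[Ch.~11]{OR}.

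Our potential is $\tr B+\tr B^{-1}$. We recall this device from Ritter's work on single-secant methods \cite{Rit} and claim no novelty for it. The passage from square-summable error ratios to the rate $(C/t)^{t/2}$ by the AM/GM inequality is taken from Rodomanov and Nesterov \cite{RN}; see also Jin and Mokhtari \cite{JM}. An \cite{An} uses a sublevel set of the Byrd--Nocedal potential to allow any initial matrix, in a method where a separate descent step supplies linear convergence. Here the AM/GM bound itself keeps the iterates near $x^*$. Finally, our example builds $f$ around a prescribed trajectory using disjoint bump functions, as do Liu, Li and Wen \cite{LLW}.

\subsection{Contributions and outline}

This paper provides
\begin{enumerate}
\item a single inequality that controls the size of $B_t$, the size of $B_t^{-1}$ and the error on the stored steps, for both symmetrized updates;
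\item a one-stage proof of both conclusions of Lee and Sun's theorem, with a rate, and with no smallness condition on $B_0-\nabla^2f(x^*)$ or on $\sum_t\mu_t$;
\item an example showing that our one additional hypothesis cannot be omitted.
\end{enumerate}
Section~\ref{sec:method} describes the method, and Section~\ref{sec:conv} states the results. Appendix~\ref{app:proof} contains the whole convergence proof. Appendix~\ref{app:example} contains the example, on which the proof does not depend.

\section{Multisecant BFGS with diagonal perturbation}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sym A=(A+A^\top)/2$.

\subsection{Multisecant pairs}

Fix a memory size $q\ge1$ and let $I_t=\{i\ge0:t+1-q\le i\le t+1\}$. The matrices $S_t,Y_t$ have at most $q$ columns. Corresponding columns have the form
\[
x_i-x_j,\qquad \nabla f(x_i)-\nabla f(x_j),\qquad i,j\in I_t,
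\]
and the newest pair $(s_t,y_t)$ is among them. This includes the curve-hugging ($i=j+1$) and anchored ($i=t+1$) choices of \cite{LS}.

\subsection{Direct and inverse updates}

Abbreviate $B=B_t$, $S=S_t$, $Y=Y_t$, and put
\[
A=Y^\top S,\qquad Q=B-BS(S^\top BS)^{-1}S^\top B,\qquad V=I-SA^{-1}Y^\top .
\]
The \emph{direct} and \emph{inverse} updates of \cite{LS} are, respectively,
\begin{align}
\hat B&=Q+Y\sym(A^{-1})Y^\top, & B_{t+1}&=\hat B+\mu_tI,\label{eq:direct}\\
\hat B^{-1}&=VB^{-1}V^\top+S\sym(A^{-1})S^\top, & B_{t+1}^{-1}&=\hat B^{-1}+\mu_tI.\label{eq:inverse}
\end{align}
The two matrices $\hat B$ differ in general. Neither changes when $(S,Y)$ is replaced by $(ST,YT)$ with $T$ invertible.

\subsection{Rejecting vectors}

Before each update, the method discards old pairs in order to keep $S_t$ well conditioned \cite[\S3.2.3]{LS}. We make this requirement precise. Let $\bar S_t$ be $S_t$ with its columns scaled to unit length. For a fixed $\sigma\in(0,1]$, we ask that
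\begin{equation}\label{eq:reject}
\bar S_t^\top\bar S_t\succeq\sigma^2I .
\end{equation}
Discarding the oldest pair until \eqref{eq:reject} holds always succeeds, since $s_t$ alone satisfies it. The lengths of the steps are not restricted. For $q=2$, condition \eqref{eq:reject} is the inner product rule of \cite{LS}, which rejects nearly parallel pairs.\footnote{The inequality in that rule is printed in the opposite direction. The accompanying text shows that nearly parallel steps are its target.} For $q\ge3$ it is stronger than a pairwise test.

\section{Superlinear convergence}\label{sec:conv}

Let $F_*=\nabla^2f(x^*)$ and $\|v\|_*=\|F_*^{1/2}v\|$. Define
\[
\tilde B_t=F_*^{-1/2}B_tF_*^{-1/2},\qquad \tilde S_t=F_*^{1/2}S_t,\qquad \psi(B)=\tr B+\tr B^{-1}.
\]

\paragraph{Assumptions.}
\begin{enumerate}
\item We have $\nabla f(x^*)=0$ and $F_*\succ0$. For some $L,r>0$, the function $f$ is $\mathcal C^2$ on the ball $\|x-x^*\|_*\le r$, and there
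\[
\|F_*^{-1/2}\nabla^2f(x)F_*^{-1/2}-I\|\le L\|x-x^*\|_* .
\]
\item The perturbations satisfy $\mu_t\ge0$ and $\sum_t\mu_t\le\bar\mu<\infty$. They may be chosen adaptively.
\item The rejection step enforces \eqref{eq:reject}.
\end{enumerate}

\begin{theorem}[Q-superlinear convergence]\label{th:main}
Let Assumptions 1--3 hold, let $B_0\succ0$ be arbitrary, and set $R=2\bigl(\psi(\tilde B_0)+\bar\mu\,\psi(F_*)\bigr)$. There is $r_0>0$ such that, whenever $\|x_0-x^*\|_*\le r_0$, the iteration \eqref{eq:step} with update \eqref{eq:direct} or \eqref{eq:inverse} is well defined and has $B_t\succ0$. Unless it stops at $x^*$,
\begin{equation}\label{eq:main}
\sum_{t\ge0}\frac{\|\tilde B_t\tilde S_t-\tilde S_t\|_F^2}{\|\tilde S_t\|_F^2}\le R^2,
\qquad
\sum_{t\ge0}\frac{\|x_{t+1}-x^*\|_*^2}{\|x_t-x^*\|_*^2}\le9R^4 .
\end{equation}
In particular, $\|\tilde B_t\tilde S_t-\tilde S_t\|_F/\|\tilde S_t\|_F\to0$ and $x_t\to x^*$ Q-superlinearly. Moreover,
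\[
\|x_t-x^*\|_*\le\bigl(3R^2/\sqrt t\bigr)^t\,\|x_0-x^*\|_*\qquad(t\ge1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The potential $\psi$ bounds both $\|B\|$ and $\|B^{-1}\|$. A diagonal perturbation raises one of its two traces by a known amount and lowers the other. Up to a factor close to $1$, the update lowers $\psi$ by a multiple of the squared error on the stored steps. Hence, as long as the distances to $x^*$ have a small sum, their successive ratios are square-summable. The AM/GM inequality then shows that the sum stays small. The radius $r_0$ is explicit, see \eqref{eq:constants}, but it is conservative and depends on the dimension.

Assumptions 1 and 2 follow from those of \cite{LS}, where $\bar\mu\le1/4$ and where the start is also taken near $x^*$. Assumption 3 is not listed there, although conditioning is used implicitly. In the proof of \cite[Lemma~A.16]{LS}, an estimate for $\tilde S_t^\top(F_*^{-1/2}Y_t-\tilde S_t)$ is multiplied on both sides by $(\tilde S_t^\top\tilde S_t)^{-1/2}$, which costs the squared condition number of $\tilde S_t$. A bound on that number would imply \eqref{eq:reject}. The next result shows that no proof can avoid such a hypothesis, even if nearly parallel pairs are rejected.

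\begin{proposition}[Failure without Assumption 3]\label{prop:example}
Let $n=q=3$, $F_*=\diag(1,1,2)$ and $\zeta>0$. There exist
\begin{itemize}
\item a strongly convex $f$, within $\zeta$ of $\frac12x^\top F_*x$ in the $\mathcal C^3(\R^3)$ norm, with $x^*=0$ and $\nabla^2f(0)=F_*$,
\item a point $x_0$ with $\|x_0\|\le\zeta$, and perturbations $\mu_t\ge0$ with $\sum_t\mu_t\le\zeta$,
\end{itemize}
for which the inverse method, with curve-hugging pairs, no rejection and $B_0=\nabla^2f(x_0)=F_*$, behaves as follows. Every update is defined, $B_t\succ0$, and $x_t\to0$. Every $S_t$ has full column rank, and the cosine between any two of its columns is below $0.95$ in absolute value. Yet
\[
\frac{\|\tilde B_t\tilde S_t-\tilde S_t\|_F}{\|\tilde S_t\|_F}>\frac16
\quad\text{and}\quad
\frac{\|x_{t+1}\|_*}{\|x_t\|_*}>\frac16
\qquad\text{for all }t\equiv3\pmod4 .
\]
\end{proposition}

As in \cite[Th.~4.1]{LS}, the perturbations are treated here as a given summable sequence. Those of the example decay to zero, though not monotonically.

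\section{Conclusion}

Tracking $\tr B+\tr B^{-1}$ lets symmetrization, diagonal perturbation and both forms of the update be handled in one estimate, and a single induction then gives superlinear convergence. Near the solution, the essential safeguard is the rejection step. Under \eqref{eq:reject} the estimates stay positive definite even with $\mu_t=0$, whereas a pairwise test can miss the near dependence that destroys the rate.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:proof}

\subsection{A linear algebra fact}

\begin{lemma}[One step]\label{lem:step}
Let $B\succ0$, $S^\top S=I$ and $\|Y-S\|\le\delta<1$. Then in both \eqref{eq:direct} and \eqref{eq:inverse} the matrix $\hat B$ is defined and positive definite, and
\[
\psi(\hat B)+\frac{\|(B-I)S\|_F^2}{\psi(B)}\le\frac{\psi(B)}{(1-\delta)^3}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=1/(1-\delta)$. Since $\|A-I\|\le\delta$, the two matrices
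\[
\sym(A^{-1})=A^{-1}(\sym A)A^{-\top}=A^{-\top}(\sym A)A^{-1}
\qquad\text{and}\qquad(\sym A)^{-1}
\]
are positive definite with norm at most $\lambda$. Call them $W,K$ for the direct update and $K,W$ for the inverse update. Either way, $WAK=A^{-\top}$. From $QS=0$, $VS=0$ and $Y^\top V=0$ we get $QV=Q$, $QB^{-1}V^\top=V^\top$, and hence
\[
(Q+YWY^\top)(VB^{-1}V^\top+SKS^\top)=V^\top+YWAKS^\top=I .
\]
So for both updates the two factors are $\hat B$ and $\hat B^{-1}$. The second is positive semidefinite and invertible, which gives $\hat B\succ0$.

Let $S$ have $k$ columns, and let $P=I-SS^\top$. We bound the traces of the four terms in the two factors.
\begin{itemize}
\item Since $S^\top B^2S\succeq(S^\top BS)^2$, we have $\tr Q\le\tr B-\tr(S^\top BS)=\tr(PBP)$.
\item We have $V=VP=\bigl(I-SA^{-1}(Y-S)^\top\bigr)P$, and the bracket has norm at most $1+\lambda\delta=\lambda$. Thus $\tr(VB^{-1}V^\top)\le\lambda^2\tr(PB^{-1}P)$.
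\item Since $\|Y\|\le1+\delta\le\lambda$, both $\tr(YWY^\top)$ and $\tr(SKS^\top)$ are at most $\lambda^3k$.
\end{itemize}
Adding these,
\[
\psi(\hat B)\le\lambda^3\bigl(\tr(PBP)+\tr(PB^{-1}P)+2k\bigr)
=\lambda^3\Bigl(\psi(B)-\tr\bigl(S^\top(B+B^{-1}-2I)S\bigr)\Bigr).
\]
The claim follows from $\lambda\ge1$ and $B+B^{-1}-2I=(B-I)B^{-1}(B-I)\succeq(B-I)^2/\psi(B)$.
\end{proof}

\subsection{Scaling}

Change variables by $x\mapsto F_*^{1/2}(x-x^*)$, and drop the tildes. Now $x^*=0$ and $\nabla^2f(0)=I$, while $F_*$ still denotes the original Hessian. Integrating Assumption 1 along a segment gives
\begin{equation}\label{eq:taylor}
\|\nabla f(x)-\nabla f(z)-(x-z)\|\le L\max\{\|x\|,\|z\|\}\,\|x-z\|\qquad(\|x\|,\|z\|\le r).
\end{equation}
The step \eqref{eq:step} and the formulas for $\hat B$ keep their form. The perturbation becomes $\mu_tF_*^{-1}$ in \eqref{eq:direct} and $\mu_tF_*$ in \eqref{eq:inverse}. Adding a positive semidefinite matrix to a positive definite one cannot increase the trace of the inverse, so in both cases
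\begin{equation}\label{eq:shift}
\psi(B_{t+1})\le\psi(\hat B)+\mu_t\psi(F_*).
\end{equation}
Let $m$ and $M$ be the smallest and largest eigenvalues of $F_*$, and put $C=\sigma^{-1}\sqrt{qM/m}\ge1$.

\begin{lemma}[Secant error]\label{lem:secant}
If $\|x_i\|\le r$ for $i\in I_t$, there is an invertible $T$ such that $U_t=S_tT$ has orthonormal columns and
\[
\delta_t:=\|Y_tT-U_t\|\le CL\max_{i\in I_t}\|x_i\|.
\]
\end{lemma}

\begin{proof}
Rescale each pair of columns so that $S_t=F_*^{1/2}\bar S_t$, with $\bar S_t$ as in \eqref{eq:reject}. The columns of $S_t$ then have length at most $\sqrt M$, so \eqref{eq:taylor} gives $\|Y_t-S_t\|_F\le\sqrt{qM}\,L\max_{i\in I_t}\|x_i\|$. Take $T=(S_t^\top S_t)^{-1/2}$, whose norm is at most $1/(\sigma\sqrt m)$.
\end{proof}

\subsection{Superlinear convergence}

\begin{proof}[Proof of Theorem \ref{th:main}]
Set
\begin{equation}\label{eq:constants}
\varepsilon=\min\Bigl\{r,\frac1{5(q+1)CL}\Bigr\},\qquad
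\Lambda=1+\sum_{t\ge1}\Bigl(\frac{3R^2}{\sqrt t}\Bigr)^t<\infty,\qquad
r_0=\frac\varepsilon\Lambda .
\end{equation}
Note that $L\varepsilon<1$ and $R\ge4$. We prove by induction on $N$ that $x_0,\dots,x_N$ are defined and
\begin{equation}\label{eq:induction}
\sum_{t\le N}\|x_t\|\le\varepsilon .
\end{equation}
This holds for $N=0$. Assume it for $N$, with none of $x_0,\dots,x_N$ equal to the solution $0$.

\emph{The matrices.} Each index lies in at most $q+1$ of the sets $I_t$, so Lemma~\ref{lem:secant} gives $\sum_{t<N}\delta_t\le1/5$. Therefore $\prod_{t<N}(1-\delta_t)^{-3}\le(5/4)^3<2$. Write
\[
\theta_t=\|(B_t-I)U_t\|_F,\qquad \Phi_t=\psi(B_t)+\sum_{i<t}\frac{\theta_i^2}{\psi(B_i)} .
\]
Apply Lemma~\ref{lem:step} to the orthonormalized pairs, and then \eqref{eq:shift}, for $t=0,\dots,N-1$ in turn. This shows that $B_{t+1}\succ0$ and
\[
\Phi_{t+1}\le(1-\delta_t)^{-3}\Phi_t+\mu_t\psi(F_*).
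\]
Hence $\Phi_t\le R$ for $t\le N$, and so
\begin{equation}\label{eq:bounds}
\|B_t\|,\ \|B_t^{-1}\|\le R\quad(t\le N),\qquad\sum_{t<N}\theta_t^2\le R^2 .
\end{equation}

\emph{The iterates.} In particular $x_{N+1}$ is defined. For $t\le N$, the relation $B_ts_t=-\nabla f(x_t)$ gives
\[
x_{t+1}=\bigl(x_t-\nabla f(x_t)\bigr)-(B_t-I)s_t .
\]
By \eqref{eq:taylor}, the first term has norm at most $L\|x_t\|^2\le\|x_t\|$, which also gives $\|s_t\|\le2R\|x_t\|$. For $t<N$ the second term has norm at most $\theta_t\|s_t\|$, because $s_t$ is in the range of $U_t$. For $t=N$ it has norm at most $R\|s_N\|$. By the triangle inequality in $\ell^2$, the ratios $\rho_t=\|x_{t+1}\|/\|x_t\|$ satisfy
\begin{equation}\label{eq:ratios}
\Bigl(\sum_{t\le N}\rho_t^2\Bigr)^{1/2}\le L\varepsilon+2R\sqrt{R^2+R^2}\le3R^2 .
\end{equation}
The AM/GM inequality now yields
\[
\|x_t\|=\rho_0\cdots\rho_{t-1}\|x_0\|\le\bigl(3R^2/\sqrt t\bigr)^t\|x_0\|\qquad(1\le t\le N+1).
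\]
Thus $\sum_{t\le N+1}\|x_t\|\le\Lambda r_0=\varepsilon$. This completes the induction and proves the rate.

Finally, $S_t=U_tU_t^\top S_t$ gives $\|(B_t-I)S_t\|_F\le\theta_t\|S_t\|_F$. Letting $N\to\infty$ in \eqref{eq:bounds} and \eqref{eq:ratios} proves \eqref{eq:main}.
\end{proof}

The radius $r_0$ was used only to maintain \eqref{eq:induction}, and $\varepsilon$ does not depend on $B_0$. So, under Assumptions 1--3, both series in \eqref{eq:main} also converge for any run with $B_t\succ0$ and $\sum_t\|x_t\|<\infty$, wherever it starts. It suffices to begin the same estimates at an index $t_0$ with $\sum_{t\ge t_0-q}\|x_t\|\le\varepsilon$.

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

We construct a run in which four consecutive iterates are repeatedly almost coplanar. A tiny error in one gradient then causes an error of fixed size in the Hessian estimate.

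\subsection{Setup}

We use the scaled variables and write $J=\diag(1,1,2)$, so the perturbation is $\mu_tJ$. Dilations, and rotations about the $e_3$ axis, preserve the iteration and all the quantities in question. We first prescribe the gradients at the iterates and construct $f$ afterwards.

The iterates come in blocks $(a,b,c,d)=(x_{4k},\dots,x_{4k+3})$. The gradient is $a-w$ at $a$, for a small vector $w$, and equals the point itself at $b$, $c$ and $d$. Any four consecutive iterates consist of one point of type $a$ and three others. Suppose that these three determine a plane missing $a-w$. Let $\ell$ be the gradient of the affine function that is $0$ on the plane and $1$ at $a-w$. Then $Y_t$ is invertible and $S_t=(I+w\ell^\top)Y_t$. If $\ell^\top w\ne-1$, then $S_t$ is invertible, $V=0$, and \eqref{eq:inverse} becomes
\begin{equation}\label{eq:window}
B_{t+1}^{-1}=I+\sym(w\ell^\top)+\mu_tJ .
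\end{equation}

Fix a small absolute constant $\omega>0$. Let $b^-,c^-,d^-$ be the three iterates before $a$. Call $a$ \emph{admissible} if, after a dilation and a rotation about the $e_3$ axis,
\begin{itemize}
\item $\|a-e_1\|<\omega$ and $\|d^--(0,-\frac12,2)\|<\frac1{10}$;
\item $a,c^-,d^-$ are linearly independent;
\item $b^-,c^-,d^-$ determine a plane missing $a$, and the corresponding vector $\ell_0$ (for $w=0$) has $\|\ell_0-e_1\|<\omega$.
\end{itemize}
Each block has parameters $\eta>0$ and $|\tau|\le1/10$. Below, $o(1)$ refers to $\eta\to0$ with the earlier blocks fixed, uniformly in $\tau$. The constants in $O(\omega)$ are absolute, and $\approx$ means equality up to $O(\omega)+o(1)$.

\subsection{One block}

Let $a$ be admissible. Take $u=(0,\tau,1)$ and $w=2\eta u$. In the matrices used at $a,b,c,d$, take the perturbations $\eta,\sqrt\eta,\sqrt\eta,0$, respectively. By \eqref{eq:window},
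\[
b=\eta(\beta+o(1)),\qquad \beta=2u-2\sym(u\ell_0^\top)a-Ja=(-1,\tau,1)+O(\omega).
\]
The plane through $c^-,d^-,b$ tends to $\spn(c^-,d^-)$, which misses $a$. So $\ell$ stays bounded, the inverse estimate used at $b$ is $I+\sqrt\eta J+O(\eta)$, and
\[
c=-\eta^{3/2}(J\beta+o(1)).
\]
The plane through $d^-,b,c$ tends to $\spn(d^-,\beta)$. This also misses $a$, since $\det(a,d^-,\beta)=d^-_2-\tau d^-_3+O(\omega)<0$. In the same way,
\[
d=\eta^2(J^2\beta+o(1)).
\]

The unit normal $v$ of the plane through $b,c,d$ therefore tends to the unit normal $v_0$ of $\spn(\beta,J\beta)=\spn(\beta,e_3)$. Orient them so that $v_0\approx(\tau,1,0)/\sqrt{1+\tau^2}$. The height
\[
h=v^\top(a-w-d)\approx\tau/\sqrt{1+\tau^2}
\]
is continuous in $\tau$. For small $\eta$ we may thus choose $\tau\approx0$ with $h=2\eta$. Then $\ell=v/h$, and the inverse estimate used at $d$ is
\[
H=I+\sym(uv^\top).
\]
Since $u^\top v\approx0$ and $\|u\|<3/2$, the update is defined, $H\succ0$ and $\|H\|<2$. As $v_0\perp J^2\beta$ and $J^2\beta\approx(-1,0,4)$, the next iterate is
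\[
a^+=-\sym(uv^\top)d=-\eta^2(\gamma v_0+o(1)),\qquad \gamma=\tfrac12u^\top J^2\beta\approx2 .
\]

Because $v_0\perp e_3$, we can rotate $-v_0\approx-e_2$ to $e_1$ and divide by $\gamma\eta^2$. In the new coordinates, $a^+$ and its vector $\ell_0=v/\bigl(v^\top(a^+-d)\bigr)$ both equal $e_1+o(1)$, with no $O(\omega)$ term, and $d\approx(0,-\frac12,2)$. The vectors $a^+,c,d$ are independent, since $v_0,J\beta,J^2\beta$ are. Hence $a^+$ is admissible for all small $\eta$.

\subsection{The first block}

Take $x_0=a$ to be a small positive multiple of $e_1$, and dilate so that $a=e_1$. Let $\beta=(-1,\tau,1)$ and $w=\eta\beta$, with the same perturbations at $b,c,d$ as above. The scaled initial matrix is $I$, so $b=\eta\beta$.

The directions of $s_0,s_1$ tend to those of the independent vectors $-e_1,-\beta$, while $y_0=s_0+w$ and $y_1=s_1$. Let $P_t$ project onto the orthogonal complement of the range of $S_t$. For $t=0,1$, formula \eqref{eq:inverse} then reads
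\[
B_{t+1}^{-1}-I=P_t(B_t^{-1}-I)P_t+\sqrt\eta J+O(\eta).
\]
So $c$ has the same expansion as before. The expansion of $d/\eta^2$ gains the term $P_1JP_1J\beta$, which is $O(\tau)+o(1)$ because $J\beta=2\beta+e_1-\tau e_2$.

Now $h=\tau/\sqrt{1+\tau^2}+o(1)$, and we solve $h=5\eta/4$. Then $\tau=o(1)$, so the extra term is $o(1)$, and $H=I+\sym(uv^\top)$ with $u=\frac45\beta$. Again $u^\top v\approx0$, $\|u\|<3/2$ and $\gamma\approx2$. The rest of the argument is unchanged, and $x_4$ is admissible.

\subsection{Angles and error ratios}

Up to scalar multiples, the six steps starting from $a$ are approximately
\[
(1,0,0),\quad(-1,0,1),\quad(-1,0,2),\quad(-1,2,4),\quad(0,1,0),\quad(0,1,1).
\]
Angles in the original variables are measured by the inner product with matrix $J^{-1}$. Among vectors at most two places apart in this list, the largest squared cosine is $8/9<0.95^2$, attained by the second and third.

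Let $x_t=d$. Then $\|x_{t+1}\|/\|x_t\|\approx2/\sqrt{17}$, which lies between $1/6$ and $1/2$. The matrix $S_t=[c-b,\ d-c,\ a^+-d]$ equals $\eta\bigl([-\beta,0,0]+o(1)\bigr)$, and $B_t=H^{-1}$. Up to $o(1)$, the first quotient in the proposition is therefore
\[
\frac{\|(H^{-1}-I)\beta\|}{\|\beta\|}\ge\frac{\|(H-I)\beta\|}{2\|\beta\|}\approx\frac{|u^\top\beta|}{4\sqrt2}.
\]
Here $u^\top\beta\approx8/5$ in the first block and $u^\top\beta\approx1$ in the others, so the quotient exceeds $1/6$.

\subsection{The objective function}

Undo the dilations and rotations, and let $a_k,w_k,\eta_k$ be the data of block $k$. Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Define
\[
f(x)=\tfrac12\|x\|^2-\sum_{k\ge0}\chi\Bigl(\frac{4(x-a_k)}{\|a_k\|}\Bigr)\,w_k^\top(x-a_k).
\]
The norm of the iterates at least halves at every step. So $x_t\to0$, the supports are disjoint, and the $k$th support contains neither $0$ nor any iterate other than $a_k$. Thus $f$ has the prescribed gradients, and $\nabla^2f(x_0)=I$.

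The $k$th term has $\mathcal C^3$ norm $O(\eta_k/\|a_k\|)$, and $a_k$ is fixed before $\eta_k$ is chosen. We can therefore make the sum of these norms, and also $\sum_t\mu_t\le\sum_k(\eta_k+2\sqrt{\eta_k})$, as small as we wish. Then $f$ is $\mathcal C^3$ and strongly convex, with $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Returning to the original variables completes the proof. \qed

\end{document}
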